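# A Short Analysis of Maximum-Degree Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum-degree random walk generates an almost uniform node of a graph that is accessible only through neighborhood queries. Chierichetti, Dasgupta, Kumar, Lattanzi, and Sarlós bounded its steps and its queries in terms of the degrees and the mixing time of the graph. We derive both bounds from one inequality, whose proof is a telescoping sum. Applied to an eigenvector, the inequality bounds the steps; applied to a potential function, it bounds the queries. The argument has explicit constants and holds from every starting node.

**Keywords.** maximum-degree walk, uniform sampling, query complexity, mixing time, span seminorm.

## 1. INTRODUCTION

Many statistics of a large network can be estimated from a few uniformly chosen nodes. A crawler cannot choose such nodes directly, since it sees only the neighbors of the nodes it has downloaded. It can run a random walk, but the walk favors nodes of high degree.

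**Sampling with self-loops.** The maximum-degree walk (md) removes this bias by padding each node with self-loops until the graph is regular. The loops slow the walk down, but they cost no queries. The main theorem of Chierichetti et al. [2, Theorem 4] quantifies both effects. Up to a factor $O(\log(n/\epsilon))$, md produces an $\epsilon$-approximate sample in $(d_{\max}/d_{\min})\,t_{\rm mix}(\epsilon)$ steps, using only $(d_{\rm avg}/d_{\min})\,t_{\rm mix}(\epsilon)$ queries.

Their proof writes the spectral gaps of the two walks as variational problems and compares them through a lemma on degree-weighted double sums. It converts between gaps and mixing times, in both directions, by a quoted theorem. A separate argument about holding times then counts the queries.

**Our contributions.** We replace these ingredients by one observation: if a step of the ordinary walk barely changes a function, then the function is nearly constant (Lemma 1). Each half of the theorem follows by substituting suitable functions. The only other tools are the spectral theorem for symmetric matrices and Markov's inequality. The whole proof is in Section 3.

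The proof also covers two points that [2] passes over.

- There, the eigenvalue of second largest modulus is taken to be non-negative, which fails already for a triangle. We bound both ends of the spectrum.
- There, Markov's inequality is invoked for a lower tail of the number of steps, using the stationary mean holding time. We bound the expected number of queries from an arbitrary start, so only an upper tail is needed.

Sections 4 and 5 are complements. They show that our range of $\epsilon$ cannot be enlarged, sharpen the tail bound, and recover the Metropolis–Hastings bound of [2].

## 2. PRELIMINARIES

As in [2], $G=(V,E)$ is a simple, undirected, connected graph on $n$ nodes whose random walk is aperiodic. We write $d(u)$ for the degree of $u$, and $d_{\min},d_{\rm avg},d_{\max}$ for the minimum, average, and maximum degree. The uniform distribution on $V$ is $\Pi^0$, and the degree-proportional one is $\Pi^1$.

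**Notation.** Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. Functions $V\to\mathbb R$ are column vectors, and their products and quotients are pointwise. For symmetric matrices, $S\succeq S'$ means that $S-S'$ is positive semidefinite. Distances between distributions are in total variation, and logarithms are natural.

**The two walks.** The uniform random walk (urw) and md have transition matrices
$$P=D^{-1}A,\qquad M=I-\frac{D-A}{d_{\max}}.$$
Thus md *moves* from $u$ to a uniform neighbor with probability $d(u)/d_{\max}$, and otherwise stays at $u$. The matrix $M$ is symmetric, and every function $f$ satisfies
$$f-Pf=\frac{d_{\max}}{d}\,(f-Mf).\tag{1}$$

**Mixing time.** Fix $0<\epsilon<1/2$. Let $\tau=t_{\rm mix}(\epsilon)$ be the first time from which urw is within distance $\epsilon$ of $\Pi^1$, whatever its start. Since $\Pi^1(u)\le 1/2$ for all $u$, we have $\tau\ge1$. Put
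$$c_0=\frac1{1-2\epsilon},\qquad H=c_0\,\tau\,\frac{d_{\max}}{d_{\min}}\ge 1,\qquad r=\frac{d_{\rm avg}}{d_{\max}}.$$
In the customary range $\epsilon\le1/4$ we have $c_0\le2$.

**Span.** The *span* of $f$ is $\operatorname{sp}(f)=\max f-\min f$. It is a seminorm that vanishes exactly on constants, and multiplying by a stochastic matrix cannot increase it. The means of $f$ under two distributions differ by at most their distance times $\operatorname{sp}(f)$. Any two rows of $P^\tau$ are within distance $2\epsilon$, so
$$\operatorname{sp}(P^\tau f)\le2\epsilon\operatorname{sp}(f).\tag{2}$$

**Access model.** A query returns the neighbors of a node, and only distinct queries are counted. A random node is an *$\epsilon$-approximate sample* if its law is within distance $\epsilon$ of $\Pi^0$. Let $X_0,X_1,\dots$ be the md walk from an arbitrary fixed node, and let $N_t$ be the number of moves among its first $t$ steps. These steps use at most $1+N_t$ queries.

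## 3. UNIFORM SAMPLING

We first prove the inequality and then apply it to md.

### 3.1 A span inequality

The idea is that $\tau$ steps of urw flatten any function, and none of these steps changes the function, in span, by more than the first does.

**LEMMA 1.** *For $R=P$ and for $R=-P$, every $f:V\to\mathbb R$ satisfies*
$$\operatorname{sp}(f)\le c_0\,\tau\,\operatorname{sp}(f-Rf).$$

PROOF. Take spans in the identity $f=R^\tau f+\sum_{k=0}^{\tau-1}R^k(f-Rf)$. By (2), this gives $\operatorname{sp}(f)\le2\epsilon\operatorname{sp}(f)+\tau\operatorname{sp}(f-Rf)$. □

### 3.2 Maximum-degree sampling

The following is [2, Theorem 4], with its constant made explicit.

**THEOREM 2.** *Let $c_1=2c_0(\log n+\log(1/\epsilon))$ and $T=\lceil H\log\frac{n}{2\epsilon}\rceil$. From every starting node, $X_t$ is an $\epsilon$-approximate sample for all $t\ge T$. The number of steps needed is therefore at most*
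$$T\le c_1\cdot\frac{d_{\max}}{d_{\min}}\cdot t_{\rm mix}(\epsilon).$$
*Moreover, for every $K\ge1$, with probability at least $1-1/K$ these $T$ steps are completed before md has made*
$$K(c_1+1)\cdot\frac{d_{\rm avg}}{d_{\min}}\cdot t_{\rm mix}(\epsilon)$$
*distinct queries.*

PROOF. Since $H\ge1$ and $2n/\epsilon\ge8>e^2$,
$$T+H\le H\Bigl(\log\frac n{2\epsilon}+2\Bigr)\le2H\log\frac n\epsilon=c_1\tau\,\frac{d_{\max}}{d_{\min}}.\tag{3}$$

*Steps.* The symmetric stochastic matrix $M$ preserves the space $Z$ of functions with sum zero. Let $f\in Z$ be an eigenvector, with eigenvalue $\lambda\le 1$. As $\min f<0<\max f$, we have $\operatorname{sp}(f/d)\le\operatorname{sp}(f)/d_{\min}$. Lemma 1 and (1) give
$$\operatorname{sp}(f)\le c_0\tau\,d_{\max}(1-\lambda)\operatorname{sp}(f/d)\le H(1-\lambda)\operatorname{sp}(f).$$
Hence $\lambda\le1-1/H$.

For the other end of the spectrum, note that $I+P$ is similar to the positive semidefinite matrix $D^{-1/2}(D+A)D^{-1/2}$. Its eigenvalues are at least $1/(c_0\tau)$: a constant eigenvector has eigenvalue $2$, and to any other we apply Lemma 1 with $R=-P$. Therefore
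$$I+M\succeq\frac{D+A}{d_{\max}}\succeq\frac{D}{c_0\tau\,d_{\max}}\succeq\frac IH.\tag{4}$$

So every eigenvalue of $M$ on $Z$ has modulus at most $1-1/H$. Writing $J$ for the all-ones matrix, $M^t-J/n$ has spectral norm at most $e^{-t/H}$, and the same bound holds for the absolute value of each entry. The law of $X_t$ is thus within distance $\frac n2e^{-t/H}$ of $\Pi^0$, which is at most $\epsilon$ for $t\ge T$.

*Queries.* The probability of moving, $d/d_{\max}$, has average $r$ over $V$. Since $I-M$ is invertible on $Z$, there is a potential $g$ with
$$g-Mg=\frac d{d_{\max}}-r.$$
By (1), $g-Pg=1-d_{\rm avg}/d$. Lemma 1 then gives $\operatorname{sp}(g)\le c_0\tau\,d_{\rm avg}/d_{\min}=rH$. Along the walk the potential telescopes, so for every $t\ge0$,
$$\mathbb E[N_t]=\sum_{s=0}^{t-1}\mathbb E\Bigl[\frac{d(X_s)}{d_{\max}}\Bigr]=rt+g(X_0)-\mathbb E[g(X_t)]\le r(t+H).\tag{5}$$
By (3) and (5), the expected number of queries in the first $T$ steps is at most
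$$1+c_1\tau\,\frac{d_{\rm avg}}{d_{\min}}\le(c_1+1)\,\tau\,\frac{d_{\rm avg}}{d_{\min}}.$$
Markov's inequality finishes the proof. □

## 4. A LOWER BOUND

The range of $\epsilon$ is left implicit in [2], although the lower bound on mixing time used there becomes vacuous as $\epsilon$ reaches $1/2$. The next example shows that the restriction belongs to the theorem itself. The step bound is false for each fixed $\epsilon\in[1/2,1)$, and its constant cannot stay bounded as $\epsilon$ increases to $1/2$.

**LEMMA 3.** *Fix $\theta<1$. There are arbitrarily large graphs such that: (i) $d_{\max}/d_{\min}=O(1)$; (ii) from every start, urw is at distance strictly less than $1/2$ from $\Pi^1$ after $O(1)$ steps; and (iii) from some start, md needs $\Omega(n)$ steps to come within distance $\theta$ of $\Pi^0$.*

PROOF. To *blow up* a cycle, replace its nodes by independent blocks of equal size and join consecutive blocks completely. Fix an odd $a$ with $a/(a+1)>\theta$, and let $b\to\infty$. Let $G_1$ be a blown-up triangle with blocks of size $ab$, and let $G_2$ be a blown-up $3a^2$-cycle with blocks of size $b$. Form $G$ by adding one edge, the bridge, between them. All degrees are $\Theta(b)=\Theta(n)$, which gives (i). Both sides have $3a^2b^2$ edges, so each has $\Pi^1$-mass exactly $1/2$.

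On $G_i$ alone, urw is uniform within its block after the first step, and the block performs a random walk on a fixed odd cycle. Hence there is a constant $t_0$, which we take larger than the diameter of $G$, at which every node of $G_i$ has probability at least $3/(4|V(G_i)|)$.

Adding the bridge multiplies the probability of each $t_0$-step path in $G_i$ by $1-o(1)$. Also, $\Pi^1(v)=(1/2+o(1))/|V(G_i)|$ for $v\in V(G_i)$. So in $G$, for large $b$, the law at time $t_0$ dominates $\Pi^1$ on the starting side. It gives positive mass to the other side as well, and (ii) follows.

Started in $G_1$, md is in $G_2$ at time $t$ with probability at most $t/d_{\max}=O(t/n)$. Since $\Pi^0(V(G_2))=a/(a+1)>\theta$, we get (iii). □

## 5. OTHER EXTENSIONS

### 5.1 Longer runs

In Theorem 2, the query budget pays for $T$ steps, which suffice for the sample. One may want it to pay for all of the $c_1\tau d_{\max}/d_{\min}$ steps allowed by the upper bound. Using (5) twice gives this for any constant $K$, with a better tail.

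**THEOREM 4.** *Let $c>1$, $K\ge1$, and $B=\tau d_{\rm avg}/d_{\min}$. The probability that the first $t=\lceil c\,\tau d_{\max}/d_{\min}\rceil$ steps of md use $K(c+1)B$ or more queries is at most*
$$\frac1{K^2}\Bigl(\frac{c+1+2c_0}{c-1}\Bigr)^2.$$

PROOF. Count pairs of moves by the earlier one, and apply (5) from the node it reaches:
$$\mathbb E\binom{N_t}2\le\sum_{s=1}^t r(t-s+H)\,\mathbb E[N_s-N_{s-1}]=rH\,\mathbb E[N_t]+r\sum_{s=0}^{t-1}\mathbb E[N_s].$$
Applying (5) again yields
$$\mathbb E[N_t(N_t-1)]\le r^2(t+2H)^2\le(c+1+2c_0)^2B^2.$$
If $1+N_t\ge K(c+1)B$, then $N_t(N_t-1)\ge K^2(c-1)^2B^2$, because $KB\ge1$. Markov's inequality gives the claim. □

For constant $K>1$, this bound is below $1/K$ once $c/c_0$ exceeds a constant depending on $K$. That holds for $c=c_1$ when $n$ is large. It holds for every $n$ if the leading constant of $c_1$ is enlarged, depending on $K$. For $K=1$ there is nothing to prove.

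### 5.2 Metropolis–Hastings sampling

The Metropolis–Hastings walk crosses an edge $\{u,v\}$ with probability $1/\max(d(u),d(v))$ and stays put with the remaining probability. Its step bound [2, Theorem 5] follows from the same estimates.

**THEOREM 5.** *From every start, the Metropolis–Hastings walk gives an $\epsilon$-approximate sample after $T$ steps, with $T$ as in Theorem 2.*

PROOF. Its transition matrix $W$ is symmetric and is at least $1/d_{\max}$ on every edge. For $f\in Z$ and either sign,
$$f^{\top}(I\pm W)f=\frac12\sum_{u,v}W(u,v)\bigl(f(u)\pm f(v)\bigr)^2\ge\frac{f^{\top}(D\pm A)f}{d_{\max}}\ge\frac{f^{\top}f}H.$$
The last inequality is (4) for the plus sign, and the bound $\lambda\le1-1/H$ for the minus sign. So the eigenvalues of $W$ on $Z$ have modulus at most $1-1/H$. As for $M$, the distance to $\Pi^0$ after $T$ steps is at most $\frac n2e^{-T/H}\le\epsilon$. □

## 6. RELATED WORK

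The md walk is due to Bar-Yossef et al. [1]. Theorems 2 and 5, apart from the explicit constants, are due to Chierichetti et al. [2], whose paper is the closest earlier work. Chierichetti and Haddadan [3] later proved an $\Omega(d_{\rm avg}t_{\rm mix})$ query lower bound and studied md as a way to estimate averages.

The proof in [2] is an instance of the comparison method; see Diaconis and Saloff-Coste [4] and Levin and Peres [9, Chapter 13]. The textbook form of that method shortens the double-sum lemma of [2] by writing a variance as a minimum over constants. It still passes through the variational formula and the conversion from mixing time to spectral gap, and it leaves the query bound to a separate argument. Peres and Sousi [10] and Hermon and Peres [7] showed that mixing times are robust under bounded changes of holding probabilities. Their proofs rest on characterizations of mixing by hitting times.

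The individual devices used here are known. Inequality (2) is Dobrushin's contraction bound [5]. For $R=P$, Lemma 1 is a form of the fact that the mixing time controls solutions of Poisson's equation. Jin and Sidford [8] and Wang, Wang, and Yang [12] use this fact for average-reward decision processes. Testing a mixing estimate on an eigenvector is standard [9, Chapter 12], and Seneta [11] relates eigenvalues to the ergodicity coefficient of the group inverse of $I-P$. The telescoping in (5) is the usual use of Poisson's equation (see Glynn and Meyn [6]), and the pair count in Theorem 4 is a standard moment computation.

The contribution of this paper is to combine the span inequality with identity (1), so that one estimate on urw controls both the convergence and the cost of md.

## 7. CONCLUSIONS

A single quantity, $H=c_0\,t_{\rm mix}(\epsilon)\,d_{\max}/d_{\min}$, governs maximum-degree sampling. After $t$ steps from any node, the walk is within distance $\frac n2e^{-t/H}$ of uniform, and it has made at most $(t+H)\,d_{\rm avg}/d_{\max}$ moves in expectation. Both facts come from Lemma 1. The Metropolis–Hastings walk inherits the first, but it has no analogue of (1) and it also pays for rejected proposals. Can a potential argument give a tight bound on its queries too?
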